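\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{Blind Observability of Bloch Ensembles\\ under Unknown Jittered Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen proved that the initial states and the population density of a continuum of Bloch equations can be recovered from an integrated output, given a known harmonic observation function and the responses to all controls. We ask what can be recovered from one output record when the control is unknown too. We call a continuous control \emph{jittered} if its quadratic variation grows at a constant, positive definite rate. A smooth pulse plus an arbitrarily small planar Brownian path is an example. We prove that, among jittered controls, one exact scalar output record on an arbitrarily short interval determines the initial profile, the population density and the observation function, up to five explicit symmetries. It also determines both components of the control, up to these symmetries, locally on an open dense set of times. The rate of the jitter need not be known. The observation function may be any nonconstant real-analytic function, and the density any compactly supported integrable function. If the rate may vary in time, or if the controls are smooth, then any two ensembles with the same initial output and a nonzero initial response to the first control can be confused for a short time. The proof shows that the moments of an ensemble are algebraically independent functions of time, and then compares two systems of Lie brackets on the field of functions shared by two ensembles.
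\end{abstract}

\section{Introduction and Main result}\label{sec:intro}

In an ensemble of Bloch equations, a continuum of spins with different Larmor frequencies and different sensitivities is driven by one radio frequency (\emph{rf}) field. Its controllability was studied by Li and Khaneja~\cite{LK} and by Beauchard, Coron and Rouchon~\cite{BCR}. Observability has been studied for linear ensembles in~\cite{ZWEA}, and for nonlinear ensembles with an integrated output in~\cite{Chen1}. Our starting point is a theorem of Chen~\cite{Chen2}. Suppose that the observation function is a known harmonic homogeneous polynomial of positive degree. Then the responses to all controls determine the population density and the initial states, the latter up to a sign if the degree is even. Related work includes the numerical reconstruction of spin distributions from designed pulses~\cite{BCSS} and uniqueness for the coefficients of the Bloch--Torrey equation~\cite{Kal}.

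In these works the observer knows the field that was applied. The same is true of results on identification from a single experiment, from Sussmann's universal inputs~\cite{Sus} to the recent use of rough inputs in~\cite{BHOT}. It is also true of magnetic resonance with stochastic excitation~\cite{Ernst}, in which the response is correlated with the noise that produced it. We ask here: \emph{can the ensemble be recovered by someone who sees one output record and does not know the rf field?}

There is a good reason to expect a negative answer. The field consists of two functions of time, and the record is only one. A linear system with fewer outputs than inputs is never left invertible. The nonlinear theory of unknown inputs~\cite{Mar} works with time derivatives of the output, and Prop.~\ref{prop:negative} below shows that smooth unknown inputs do defeat observability of the Bloch ensemble. We show that an arbitrarily small, unrecorded jitter of constant rate restores it.

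The idea that the quadratic variation of an observation is a further exact observation comes from nonlinear filtering~\cite{JL,CKX}, where the model is known. Two other lines of work are close to ours. Bailleul and Diehl~\cite{BD} recover a rough input from the solutions issued from several initial points, for known vector fields. In scenery reconstruction, see Gross~\cite{Gross}, one recovers a function from its values along an unseen random path of known law. In our problem the observation is scalar and the state is infinite-dimensional. The density and the observation function are unknown, and no law is prescribed for the input. We know of no earlier uniqueness result in this setting.

\subsection{System model: Ensembles and runs}

Following~\cite{Chen2}, consider on the unit sphere $S^2\subset\R^3$ the vector fields
$$
f_0(x):=(x_2,-x_1,0),\qquad f_1(x):=(x_3,0,-x_1),\qquad f_2(x):=(0,x_3,-x_2),
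$$
and the system
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
\dot x_\sigma(t)&=\sigma_1f_0(x_\sigma(t))+\sigma_2\sum_{i=1}^2u_i(t)f_i(x_\sigma(t)),\\
y(t)&=\int_\Sigma\phi(x_\sigma(t))\,d\mu .
\end{aligned}
\right.
\end{equation}
The parameter $\sigma=(\sigma_1,\sigma_2)$ lies in the half-plane $\Pi:=\R\times(0,\infty)$.

\begin{definition}\label{def:ensemble}
An {\bf ensemble} is a triple $E=(\phi,x_\Sigma(0),\mu)$ in which
\begin{enumerate}
\item[(1)] the observation function $\phi:S^2\to\R$ is real-analytic and nonconstant;
\item[(2)] $d\mu=\rho\,d\sigma$ is a nonzero, finite, positive measure whose support $\Sigma$ is a compact subset of $\Pi$;
\item[(3)] the initial profile $x_\Sigma(0):\sigma\mapsto x_\sigma(0)\in S^2$ is measurable. Profiles that agree $\mu$-almost everywhere are identified.
\end{enumerate}
A {\bf run} is a pair $(E,u)$, where $u:[0,T]\to\R^2$ is continuous.
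\end{definition}

We write $R_\theta$ for the rotation that multiplies $\zeta:=x_1+\ii x_2$ by $e^{\ii\theta}$ and fixes $x_3$, and $P$ for the reflection $x_2\mapsto-x_2$. We call $\phi$ \emph{zonal} if it is invariant under every $R_\theta$. We call it \emph{asymmetric} if the identity is the only orthogonal map that preserves both $\phi$ and the $x_3$-axis. For instance, $x_1+x_3+x_2x_3$ is asymmetric.

\subsection{Problem formulation: Blind observability}

Let $t_k:=k2^{-N}$ and $\Delta_kg:=g(t_{k+1})-g(t_k)$. For a compact interval $J$, let $\sum_J$ denote the sum over all $k$ with $[t_k,t_{k+1}]\subset J$. We use quadratic variation in the pathwise sense of F\"ollmer~\cite{Fol}.

\begin{definition}\label{def:jitter}
A continuous control $u:[0,T]\to\R^2$ is {\bf jittered} if there is a positive definite $2\times2$ matrix $Q$, called its {\bf rate}, such that for every compact interval $J\subset[0,T]$,
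$$
\lim_{N\to\infty}\sum\nolimits_J(\Delta_ku)(\Delta_ku)^\top=|J|\,Q .
$$
\end{definition}

For almost every planar Brownian path $w$, the control $v+Q^{1/2}w$ is jittered for every positive definite $Q$ and every continuous $v$ of bounded variation. The pulse $v$ may depend on $w$, so Ornstein--Uhlenbeck noise is covered. Since $u$ is continuous, \eqref{eq:system} is an ordinary differential equation, and all our arguments are deterministic.

Some ambiguity cannot be avoided. Identifying $u$ with $u_1+\ii u_2$, we can write the dynamics as
$$
\dot\zeta=-\ii\sigma_1\zeta+\sigma_2ux_3,\qquad \dot x_3=-\sigma_2\operatorname{Re}(\bar u\zeta).
$$
Hence each of the following operations turns a run into a run with the same output. When $\sigma$ is relabeled, $\mu$ is pushed forward.
\begin{enumerate}
\item[(S1)] \emph{Gain.} $\phi\mapsto\kappa\phi$ and $\mu\mapsto\mu/\kappa$, where $\kappa>0$.
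\item[(S2)] \emph{Antipode.} $x_\sigma\mapsto-x_\sigma$ for all $\sigma$, and $\phi\mapsto\phi(-\,\cdot)$. If $\phi$ is even, the sign may be changed on any measurable set of parameters.
\item[(S3)] \emph{Amplitude and phase.} $u\mapsto re^{\ii\theta}u$, $x\mapsto R_\theta x$, $\phi\mapsto\phi\circ R_{-\theta}$ and $\sigma\mapsto(\sigma_1,\sigma_2/r)$, where $r>0$.
\item[(S4)] \emph{Mirror.} $u\mapsto\bar u$, $x\mapsto Px$, $\phi\mapsto\phi\circ P$ and $\sigma\mapsto(-\sigma_1,\sigma_2)$.
\item[(S5)] \emph{Carrier frequency, for zonal $\phi$ only.} $u(t)\mapsto e^{\ii ct}u(t)$, $x(t)\mapsto R_{ct}x(t)$ and $\sigma\mapsto(\sigma_1-c,\sigma_2)$, where $c\in\R$.
\end{enumerate}
Each operation acts invertibly on ensembles. We write $E\approx E'$ if a finite composition of them carries $E$ to $E'$. The \emph{blind observability problem} is to decide whether two runs with the same output must have ensembles related in this way.

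\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $E$ and $E'$ be ensembles, and let $T>0$.
\begin{enumerate}
\item[(1)] There exist jittered controls $u,u'$ on $[0,T]$ such that $(E,u)$ and $(E',u')$ have the same output if and only if $E\approx E'$.
\item[(2)] For any such $u$ and $u'$, every open subinterval of $[0,T]$ contains an open interval on which
$$
u'(t)=re^{\ii(\theta+ct)}u(t)\qquad\text{or}\qquad u'(t)=re^{\ii(\theta+ct)}\bar u(t),
$$
for some constants $r>0$, $\theta$ and $c$. Moreover, $c=0$ unless $\phi$ is zonal.
\item[(3)] Suppose in addition that $\phi'=\phi$ and that $\phi$ is asymmetric. Let $Q,Q'$ be the rates of $u,u'$, and let $r:=(\det Q'/\det Q)^{1/4}$. Then $u'=ru$ on all of $[0,T]$, and $E'$ is obtained from $E$ by the relabeling $\sigma_2\mapsto\sigma_2/r$.
\end{enumerate}
\end{theorem}

Thus an observer who knows an asymmetric $\phi$ and the single number $\det Q$ can recover from $y$ the density, the initial profile and both control functions, with no ambiguity.

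\begin{remark}
The constants in item~(2) cannot always be chosen globally. Let $\phi=x_3$, and suppose that at some time $t_0$ the control vanishes and all spins are at the north pole. Replacing $u$ by $-u$ after $t_0$ gives a jittered control with the same output.
\end{remark}

The next proposition, proved in Appendix~\ref{app:negative}, explains the hypothesis on the controls.

\begin{proposition}\label{prop:negative}
Let $E$ and $E'$ have the same initial output. Suppose that $\int\sigma_2(f_1\phi)(x_\sigma(0))\,d\mu\ne0$, and likewise for $E'$. Then for every continuous $u$ there is a control
$$
u'(t)=M(t)u(t)+\beta(t)
$$
on some interval $[0,T']$, $T'>0$, with $M,\beta$ of class ${\rm C}^1$ and $M(t)$ invertible, such that $(E,u)$ and $(E',u')$ have the same output on $[0,T']$. If $u$ is smooth, then so is $u'$. If $u$ is jittered with rate $Q$, then the quadratic variation of $u'$ has the positive definite, time-dependent rate $MQM^\top$.
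\end{proposition}

So roughness alone does not give blind observability. The information comes from knowing that the rate is constant, even if its value is unknown.

\emph{Organization of the paper.} Sec.~\ref{sec:prelim} sets up an algebra of moments on which the vector fields of~\eqref{eq:system} act as derivations. Sec.~\ref{sec:indep} proves two independence results about this algebra. Sec.~\ref{sec:proof} uses them to compare two runs and to prove Theorem~\ref{thm:main}. Sec.~\ref{sec:conclusion} concludes. The more routine proofs are in the Appendices.

\section{Definitions and Notations}\label{sec:prelim}

\subsection{Lie algebras of vector fields}

Vector fields act on functions by differentiation. The span $\g$ of $f_0,f_1,f_2$ is the simple Lie algebra $\mathfrak{so}(3)$, with $[f_0,f_1]=f_2$, $[f_1,f_2]=f_0$ and $[f_2,f_0]=f_1$. Every basis of the plane spanned by $f_1,f_2$ generates $\g$. For $f\in\g$, the time-one flow $e^f$ is a rotation, and every rotation has this form.

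Let $\fL$ be the Lie algebra of polynomial maps $\R^2\to\g$ without constant term, graded by the degree in $\sigma$. It contains
$$
X_0:=\sigma_1f_0,\qquad X_1:=\sigma_2f_1,\qquad X_2:=\sigma_2f_2,\qquad H:=[X_1,X_2]=\sigma_2^2f_0 .
$$
The following seven elements are linearly independent:
\begin{equation}\label{eq:seven}
\begin{gathered}
X_1,\quad X_2,\quad H,\quad [X_0,X_1]=\sigma_1\sigma_2f_2,\quad [X_0,X_2]=-\sigma_1\sigma_2f_1,\\
[X_1,H]=-\sigma_2^3f_2,\quad [X_2,H]=\sigma_2^3f_1 .
\end{gathered}
\end{equation}
In the complexification, put $f_\pm:=f_1\pm\ii f_2$, $Z:=X_1-\ii X_2=\sigma_2f_-$ and $\bar Z:=\sigma_2f_+$. Then $[X_0,Z]=\ii\sigma_1Z$ and $[Z,\bar Z]=2\ii H$. We will use the relations
\begin{gather}
[X_0,H]=0,\label{eq:R1}\\
[X_i,[X_j,H]]=-\delta_{ij}\,\sigma_2^4f_0\qquad(i,j=1,2),\label{eq:R2}\\
[Z,[X_0,Z]]=0,\qquad [X_0,[[X_0,Z],\bar Z]]=0.\label{eq:R3}
\end{gather}

Let $\fl\subset\fL$ be the subalgebra generated by the elements $\sigma_1^j\sigma_2f_i$ with $j\ge0$ and $i=1,2$. It is contained in the Lie algebra generated by $X_0,X_1,X_2$. Let $\cO$ be the space of real-analytic functions on $S^2$. The next lemma is a version of the polynomial approximation argument of Li and Khaneja~\cite{LK}. It is proved in Appendix~\ref{app:approx}.

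\begin{lemma}\label{lem:approx}
For $j=1,\dots,m$, let $v_j\in\R[\sigma]\otimes\cO$, and let $\mu_j$ and $z^j$ be a measure and a profile as in Def.~\ref{def:ensemble}. For measurable $Y:\Pi\to\g$, let $F(Y)$ be a fixed polynomial in the integrals $\int v_j(\sigma,e^{Y(\sigma)}z^j_\sigma)\,d\mu_j$. Suppose that $s\mapsto F(sY)$ vanishes to infinite order at $s=0$ for every $Y\in\fl$. Then $F(Y)=0$ for every measurable $Y$.
\end{lemma}

\subsection{Algebra of moments}

Let $\cO_0\subset\cO$ consist of the functions with mean zero on the sphere, and let $\phi^\circ\in\cO_0$ be $\phi$ minus its mean. We have $\g\,\cO\subset\cO_0$, and the only element of $\cO_0$ annihilated by $\g$ is zero.

Let $V:=\R[\sigma]\otimes\cO_0$, and let $V_n$ be its part of degree $n$ in $\sigma$. Let $\cS$ be the symmetric algebra of $V$, and write $\langle v\rangle$ for the generator corresponding to $v\in V$. Thus $\cS$ is a polynomial ring whose variables are indexed by a basis of $V$. Let $\cK$ be its field of fractions. Let $\cS_n$ be the unital subalgebra generated by the $\langle v\rangle$ with $v\in V_0\oplus\dots\oplus V_n$.

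The rule $Y\langle v\rangle:=\langle Yv\rangle$ makes $\fL$ act on $\cS$ and on $\cK$ by derivations. Given a positive definite matrix $Q$, we define for $a,b\in\cK$
$$
\Gamma(a,b):=\sum_{i,j=1}^2Q_{ij}(X_ia)(X_jb),\qquad
\Lambda(a,b):=(X_1a)(X_2b)-(X_2a)(X_1b).
$$

Given $\mu$, a profile $z$ defines a homomorphism $a\mapsto a[z]$ from $\cS$ to $\R$ by $\langle v\rangle[z]:=\int v(\sigma,z_\sigma)\,d\mu$. Along a run we write $a(t):=a[x_\Sigma(t)]$. This function is ${\rm C}^1$, and
\begin{equation}\label{eq:chain}
\dot a=X_0a+u_1X_1a+u_2X_2a .
\end{equation}
The output is the function of time attached to $\langle\phi^\circ\rangle$ plus a constant. We denote this element of $\cS$ by $y$ as well.

\subsection{Functions of time}

For a nonempty open interval $I$, let $\cC(I)$ be the ring of ${\rm C}^1$ functions defined on open dense subsets of $I$. Two such functions are identified if they agree on an open dense set. Jitter enters our arguments through the following standard fact, proved in Appendix~\ref{app:qv}.

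\begin{lemma}\label{lem:qv}
Let $u$ be jittered with rate $Q$. Let $g=g_0+g_1u_1+g_2u_2$ and $h=h_0+h_1u_1+h_2u_2$, where the $g_i$ and $h_i$ are ${\rm C}^1$ on a compact interval $J$ of positive length. Then
$$
\lim_{N\to\infty}\sum\nolimits_J\Delta_kg\,\Delta_kh=\int_J\sum_{i,j=1}^2Q_{ij}\,g_ih_j\,dt .
$$
In particular, if $g=0$ on $J$, then $g_0=g_1=g_2=0$ on $J$.
\end{lemma}

\section{Independence of moments and of brackets}\label{sec:indep}

This section has two results. The first says that the moments of an ensemble satisfy no polynomial relation on any time interval.

\begin{proposition}\label{prop:free}
Consider a run with a jittered control. If $a\in\cS$ and $a(t)=0$ on a nonempty open interval, then $a=0$. Consequently, for every nonempty open interval $I\subset[0,T]$, evaluation along the run embeds the field $\cK$ in $\cC(I)$.
\end{proposition}

The second says that the elements obtained from the output by applying $\Gamma$ and $\Lambda$ are enough to tell the elements of $\fL$ apart.

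\begin{proposition}\label{prop:faithful}
Let $y\in\cS$ be the output of an ensemble, and let $Q$ be positive definite. Let $\cF\subset\cK$ contain $y$ and be closed under $\Gamma$ and $\Lambda$. If $Y_1,\dots,Y_m\in\fL$ are linearly independent over $\R$, then there are $a_1,\dots,a_m\in\cF$ with $\det(Y_ia_j)\ne0$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:free}}

By~\eqref{eq:chain} and Lemma~\ref{lem:qv}, the functions $X_0a$, $X_1a$ and $X_2a$ vanish on the same interval as $a$. We iterate this, and let $z$ be the profile at one time in the interval. Then $(Y^na)[z]=0$ for all $n\ge0$ and $Y\in\fl$. These numbers are the derivatives at $s=0$ of $s\mapsto a[e^{sY}z]$. By Lemma~\ref{lem:approx}, $a[e^Yz]=0$ for every measurable $Y$. Every profile has the form $e^Yz$, as one sees by rotating along great circles. Hence $a$ vanishes at every profile.

Write $a=\Psi(\langle v_1\rangle,\dots,\langle v_m\rangle)$, where $\Psi$ is a polynomial and $v_1,\dots,v_m\in V$ are linearly independent. Then $\Psi$ vanishes on
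$$
\mathcal R:=\bigl\{(\langle v_1\rangle[z],\dots,\langle v_m\rangle[z])\mid z\text{ is a profile}\bigr\}\subset\R^m .
$$
It suffices to show that $\mathcal R$ is convex and lies in no affine hyperplane, for then it has an interior point.

Given two profiles $z$ and $z'$, consider the profile equal to $z'$ on a Borel set $B$ and to $z$ elsewhere. Its point in $\mathcal R$ differs from that of $z$ by the vector with entries
\begin{equation}\label{eq:splice}
\int_B\bigl(v_j(\sigma,z'_\sigma)-v_j(\sigma,z_\sigma)\bigr)\,d\mu .
\end{equation}
Lyapunov's theorem~\cite[Theorem~5.5]{Rud} states that a finite nonatomic $\R^m$-valued measure has convex range. Applied to~\eqref{eq:splice} as a function of $B$, it shows that $\mathcal R$ is convex.

Suppose that $\mathcal R$ lies in an affine hyperplane. Then $\langle v\rangle[z]$ is independent of $z$ for some nontrivial linear combination $v$ of the $v_j$. Take constant profiles $\xi,\xi'\in S^2$ in~\eqref{eq:splice} and let $B$ vary. The polynomial $v(\cdot,\xi')-v(\cdot,\xi)$ then vanishes $\mu$-almost everywhere. So it vanishes on a set of positive Lebesgue measure, and hence identically. Thus $v(\sigma,\cdot)$ is constant on the sphere for each $\sigma$. It has mean zero, so $v=0$, a contradiction.

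This proves the first assertion. It follows that a nonzero element of $\cS$ is nonzero on an open dense set of times, so it is invertible in $\cC(I)$. This gives the embedding. \qed

\subsection{Proof of Proposition~\ref{prop:faithful}}

Let $p_j:=X_jy=\langle\sigma_2f_j\phi\rangle$ for $j=1,2$. Since $\phi$ is nonconstant, $p=(p_1,p_2)^\top$ is nonzero, and so is
$$
G:=\Gamma(y,y)=p^\top Qp\in\cF .
$$
The derivations $D_1:=\Gamma(y,\cdot)$ and $D_2:=\Lambda(y,\cdot)$ preserve $\cF$. We have $D_l=d_{l1}X_1+d_{l2}X_2$, where
$$
(d_{11},d_{12})=p^\top Q,\qquad(d_{21},d_{22})=(-p_2,p_1),\qquad\det(d_{lj})=G .
$$
Note that $d_{lj}\in\cS_1$ and $D_l\cS_n\subset\cS_{n+1}$.

\begin{lemma}\label{lem:leading}
For $N\ge1$ and $l_1,\dots,l_N\in\{1,2\}$, the element $D_{l_1}\cdots D_{l_N}G$ differs from
$$
2\sum_{j_1,\dots,j_N,j\in\{1,2\}}d_{l_1j_1}\cdots d_{l_Nj_N}d_{1j}\,
\bigl\langle\sigma_2^{N+1}f_{j_1}\cdots f_{j_N}f_j\phi\bigr\rangle
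$$
by an element of $\cS_N$.
\end{lemma}

\begin{proof}
For $N=1$ this is the identity $D_lG=2\sum_jd_{1j}D_lp_j$. For the induction step, apply one more $D_l$. When it falls on the remainder, or on one of the factors $d$, the result lies in $\cS_{N+1}$. When it falls on the last factor, it gives the stated sum for $N+1$.
\end{proof}

Suppose now that the proposition fails. Then the vectors $(Y_1a,\dots,Y_ma)$, $a\in\cF$, span a proper subspace of $\cK^m$, so they satisfy a common nontrivial linear relation over $\cK$. We clear denominators and expand the $Y_i$ in the basis of $\fL$ formed by the products of a monomial in $\sigma$ and one of $f_0,f_1,f_2$. This gives a nonempty finite set of distinct basis elements $L_\nu$, and nonzero $c_\nu\in\cS$, such that
\begin{equation}\label{eq:relation}
\sum_\nu c_\nu L_\nu a=0,\qquad\forall a\in\cF .
\end{equation}
Let $n\ge1$ be the largest degree of the $L_\nu$. Choose $N_0\ge1$ such that all $c_\nu$ belong to $\cS_{N_0}$.

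Take $a=D_{l_1}\cdots D_{l_N}G$ with $N\ge N_0$. By Lemma~\ref{lem:leading}, the left side of~\eqref{eq:relation} is an element of $\cS_{N+n}$ plus
$$
2\sum_{\deg L_\nu=n}\ \sum_{j_1,\dots,j_N,j}c_\nu\,d_{l_1j_1}\cdots d_{l_Nj_N}d_{1j}\,
\bigl\langle\sigma_2^{N+1}L_\nu f_{j_1}\cdots f_{j_N}f_j\phi\bigr\rangle .
$$
The ring $\cS_{N+n+1}$ is a polynomial ring over $\cS_{N+n}$, with variables indexed by a basis of $V_{N+n+1}$. The displayed sum is the part of degree one in these variables. It therefore vanishes as a tensor in $\cS_{N+n}\otimes V_{N+n+1}$.

Choose a homomorphism $\chi:\cS\to\R$ that does not vanish on the nonzero polynomial $G\prod_\nu c_\nu$, and put
$$
g_l:=\chi(d_{l1})f_1+\chi(d_{l2})f_2,\qquad l=1,2 .
$$
Since $\chi(G)\ne0$, the fields $g_1,g_2$ span the same plane as $f_1,f_2$, so they generate $\g$. Apply $\chi$ to the first factor of the vanishing tensor. We find that the nonzero element $\sum_{\deg L_\nu=n}\chi(c_\nu)L_\nu$ of $\fL$ annihilates the space
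$$
W:=\operatorname{span}\bigl\{g_{l_1}\cdots g_{l_N}g_1\phi\mid N\ge N_0,\ l_1,\dots,l_N\in\{1,2\}\bigr\}\subset\cO_0 .
$$
Taking the coefficient of a suitable monomial in $\sigma$, we obtain a nonzero $f\in\g$ with $fW=0$.

The space $W$ is invariant under $g_1$ and $g_2$, and hence under $\g$. Its annihilator is thus a nonzero ideal of the simple Lie algebra $\g$. So $\g W=0$, which forces $W=0$. An element of $\cO_0$ that is annihilated by both $g_1$ and $g_2$ is zero. Descending induction on $N$ therefore gives $g_1\phi=0$. On the other hand,
$$
\chi\bigl(\langle\sigma_2g_1\phi\rangle\bigr)=\chi(d_{11})\chi(p_1)+\chi(d_{12})\chi(p_2)=\chi(G)\ne0 .
$$
This contradiction completes the proof. \qed

\section{Analysis and Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $(E,u)$ and $(E',u')$ be runs with the same output, whose controls are jittered with rates $Q$ and $Q'$. Primes refer to the second run. We use (S3) to replace $u'$ by $u'/r$, where $r=(\det Q'/\det Q)^{1/4}$, and so assume from now on that
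$$
\det Q'=\det Q .
$$
The main step is the following result, proved in Subsections~\ref{ssec:common} and~\ref{ssec:rigid}.

\begin{proposition}\label{prop:rigid}
Every nonempty open subinterval of $[0,T]$ contains a nonempty open interval $I$ on which the following hold, after possibly applying {\rm(S4)} to the second run.
\begin{enumerate}
\item[(1)] There are constants $\theta,c$ such that $u(t)=e^{\ii\tau}u'(t)$, where $\tau:=\theta+ct$.
\item[(2)] Fix $t\in I$. Let $\hat\mu$ be the image of $\mu'$ under $\sigma\mapsto(\sigma_1-c,\sigma_2)$, and put
$$
\hat\phi:=\phi'\circ R_{-\tau},\qquad\hat x_\sigma:=R_\tau x'_{(\sigma_1+c,\sigma_2)}(t),\qquad x_\sigma:=x_\sigma(t).
$$
Then for all $n\ge0$ and $Y_1,\dots,Y_n\in\fl$,
\begin{equation}\label{eq:match}
\int(Y_1\cdots Y_n\phi)(\sigma,x_\sigma)\,d\mu=\int(Y_1\cdots Y_n\hat\phi)(\sigma,\hat x_\sigma)\,d\hat\mu .
\end{equation}
\end{enumerate}
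\end{proposition}

\subsection{The field shared by two runs}\label{ssec:common}

Let $I$ be the given interval. By Prop.~\ref{prop:free}, the two runs embed $\cK$ in $\cC(I)$, with images $K$ and $K'$. We transport the action of $\fL$ to both images, and write $X_i,\Gamma,\Lambda$ on $K$ and $X_i',\Gamma',\Lambda'$ on $K'$. Here $\Gamma'$ is formed with $Q'$. Identity~\eqref{eq:chain} holds for each element of $K$ on an open dense set, and likewise for $K'$. Let
$$
\cF:=K\cap K' .
$$
This field consists of the functions of time that are rational in the moments of each of the two ensembles. It contains $y$. Whenever we shrink $I$, we redefine these objects on the smaller interval. Identities already obtained persist by restriction.

For $a,b\in\cF$, Lemma~\ref{lem:qv} computes the quadratic covariation of $\dot a$ and $\dot b$ in two ways, on every compact interval inside a suitable open dense set. Comparing the results gives
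\begin{equation}\label{eq:gamma}
\Gamma(a,b)=\Gamma'(a,b).
\end{equation}
The left side is in $K$ and the right side is in $K'$, so $\cF$ is closed under $\Gamma$.

There exist $a_1,a_2\in\cF$ with $\Lambda(a_1,a_2)\ne0$. Otherwise $\cF$ would trivially be closed under $\Lambda$, and Prop.~\ref{prop:faithful}, applied to $X_1$ and $X_2$, would produce such a pair. Form the $2\times2$ matrices $A_{ij}:=X_ja_i$ and $A'_{ij}:=X'_ja_i$. By~\eqref{eq:gamma},
$$
AQA^\top=A'Q'A'^\top,
$$
so $(\det A')^2=(\det A)^2$. Shrink $I$ so that both determinants are continuous and nowhere zero. Their ratio is then the constant $1$ or the constant $-1$. Operation (S4) on the second run leaves $K'$ and $\det Q'$ unchanged, and it changes the signs of $u_2'$ and $X_2'$. Using it if necessary, we arrange that $\det A'=\det A$.

Let $\cA$ be the subring of $\cC(I)$ generated by $K$ and $K'$. Equating the two expressions~\eqref{eq:chain} for $(\dot a_1,\dot a_2)$, we get, on an open dense set,
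\begin{equation}\label{eq:M}
u=Mu'+\beta,\qquad MQ'M^\top=Q,\qquad\det M=1 .
\end{equation}
Here $M:=A^{-1}A'$ and $\beta:=A^{-1}(X_0'a_i-X_0a_i)_{i=1,2}$. The entries of $M$, $M^{-1}$ and $\beta$ belong to $\cA$.

\begin{lemma}\label{lem:extend}
The derivations $X_i$ of $K$ and $X_i'$ of $K'$ extend to derivations of $\cA$. They satisfy~\eqref{eq:chain}, for $u$ and $u'$ respectively, and
\begin{equation}\label{eq:frames}
X_0'=X_0+\sum_{i=1}^2\beta_iX_i,\qquad X_j'=\sum_{i=1}^2M_{ij}X_i\quad(j=1,2).
\end{equation}
\end{lemma}

\begin{proof}
Consider the elements $a\in\cA$ for which $\dot a=b_0+b_1u_1+b_2u_2$ on an open dense set, with $b_i\in\cA$. They form a ring, by the product rule. This ring contains $K$. It contains $K'$ because $u'=M^{-1}(u-\beta)$. So it is all of $\cA$. The $b_i$ are unique by Lemma~\ref{lem:qv}, and hence $X_ia:=b_i$ defines derivations that extend the given ones. The same argument applies to $u'$. Substituting $u=Mu'+\beta$ and using uniqueness again gives~\eqref{eq:frames}.
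\end{proof}

From now on $H,Z,H',Z'$, and all brackets, are formed from these derivations of $\cA$. The relations \eqref{eq:R1}--\eqref{eq:R3} are known to hold on $K$, and their primed versions on $K'$. Both hold on $\cF$, and the next lemma allows us to compare coefficients there.

\begin{lemma}\label{lem:compare}
Let $Y_1,\dots,Y_m\in\fL$ be linearly independent, acting on $K$. Let $c_1,\dots,c_m$ belong to $\cA$ or to its complexification. If $\sum_ic_iY_ia=0$ for all $a\in\cF$, then all the $c_i$ are zero.
\end{lemma}

\begin{proof}
By~\eqref{eq:frames} and $\det M=1$, we have $\Lambda=\Lambda'$ on $\cF$. So $\cF$ is closed under $\Lambda$ as well as under $\Gamma$. Prop.~\ref{prop:faithful} gives a matrix $(Y_ia_j)$, with $a_j\in\cF$, that is invertible over $K\subset\cA$.
\end{proof}

\subsection{Rigidity of the change of control}\label{ssec:rigid}

So far $M$ and $\beta$ may depend on the states of both ensembles. We now use the three sets of bracket relations, in turn, to remove this freedom.

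\begin{lemma}\label{lem:step1}
We have $\beta=0$ and $X_1M=X_2M=0$. Consequently $X_0'=X_0$ and $H'=H$.
\end{lemma}

\begin{proof}
By~\eqref{eq:frames} and $\det M=1$,
$$
H'=H+\eta_1X_1+\eta_2X_2,\qquad\eta_i:=X_1'M_{i2}-X_2'M_{i1}.
$$
Therefore
$$
[X_0',H']=[X_0,H]+\sum_{i=1}^2\eta_i[X_0,X_i]+\sum_{i=1}^2\beta_i[X_i,H]+\gamma_1X_1+\gamma_2X_2+\gamma_3H
$$
for some $\gamma_i\in\cA$. By~\eqref{eq:R1}, both $[X_0',H']$ and $[X_0,H]$ vanish on $\cF$. Lemma~\ref{lem:compare}, applied to the seven elements~\eqref{eq:seven}, gives $\eta=0$ and $\beta=0$.

What remains is the usual argument for uniqueness of a torsion-free metric connection. Put $\Omega_j:=M^{-1}X_j'M$ for $j=1,2$. The matrices $Q$ and $Q'$ are constant, so applying $X_j'$ to $MQ'M^\top=Q$ shows that $\Omega_jQ'$ is skew-symmetric. Thus $\Omega_j=\omega_j\Omega$ for some $\omega_j\in\cA$, where
$$
\Omega:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}Q'^{-1}
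$$
is invertible. The definition of $\eta$ now reads $\eta=M\Omega\,(-\omega_2,\omega_1)^\top$. Hence $\omega_1=\omega_2=0$. So $M$ is annihilated by $X_1',X_2'$, and by~\eqref{eq:frames} also by $X_1,X_2$.
\end{proof}

\begin{lemma}\label{lem:step2}
The matrix $M$ is a rotation.
\end{lemma}

\begin{proof}
The entries of $M$ are annihilated by $X_1$, $X_2$ and all their brackets. So for $i,j\in\{1,2\}$,
$$
[X_i',[X_j',H']]=\sum_{l,m=1}^2M_{li}M_{mj}[X_l,[X_m,H]] .
$$
We restrict this identity to $\cF$. By~\eqref{eq:R2} on $K$, the right side is $-(M^\top M)_{ij}\,\sigma_2^4f_0$. By~\eqref{eq:R2} on $K'$, the left side vanishes for $i\ne j$, and is the same for $i=j=1$ as for $i=j=2$. Lemma~\ref{lem:compare}, applied to the single element $\sigma_2^4f_0$, shows that $M^\top M$ is a scalar matrix. Since $\det M=1$, the claim follows.
\end{proof}

Let $\lambda:=M_{11}+\ii M_{21}$. In complex notation we have shown that
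$$
|\lambda|=1,\qquad u=\lambda u',\qquad Z'=\lambda Z,\qquad\bar Z'=\bar\lambda\bar Z,\qquad Z\lambda=\bar Z\lambda=0 .
$$
Since $\lambda\bar\lambda=1$, we can write $\dot\lambda=X_0\lambda=\ii c\lambda$ with a real element $c\in\cA$.

\begin{lemma}\label{lem:step3}
We have $\dot c=0$ on an open dense subset of $I$.
\end{lemma}

\begin{proof}
Put $U:=[X_0,Z]+\ii cZ$. Then $[X_0',Z']=\lambda U$ and $U\lambda=-ZX_0\lambda=-\ii\lambda\,Zc$. Hence
$$
[Z',[X_0',Z']]=\lambda^2[Z,U]-\lambda(U\lambda)Z=\lambda^2\bigl([Z,[X_0,Z]]+2\ii(Zc)Z\bigr).
$$
By the first relation in~\eqref{eq:R3}, $(Zc)Z$ vanishes on $\cF$. Lemma~\ref{lem:compare} gives $Zc=0$. As $c$ is real, $X_1c=X_2c=0$.

It follows that $U$ annihilates $\lambda$ and $\bar\lambda$, so that
$$
[[X_0',Z'],\bar Z']=[\lambda U,\bar\lambda\bar Z]=[U,\bar Z]=[[X_0,Z],\bar Z]-2cH .
$$
Take the bracket of both sides with $X_0'=X_0$ and restrict to $\cF$. By~\eqref{eq:R1} and the second relation in~\eqref{eq:R3}, $(X_0c)H$ vanishes on $\cF$. So $X_0c=0$ by Lemma~\ref{lem:compare}, and~\eqref{eq:chain} gives $\dot c=0$.
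\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:rigid}]
By Lemma~\ref{lem:step3}, we can shrink $I$ so that $c$ is constant and $\lambda=e^{\ii(\theta+ct)}$. This proves item~(1).

For item~(2), consider the derivations $Z_j:=(-\ii\ad X_0)^jZ$, $j\ge0$, and their conjugates $\bar Z_j$. Since $X_0\lambda=\ii c\lambda$ with $c$ constant, induction on $j$ shows that they annihilate $\lambda$ and $\bar\lambda$, and that
$$
Z_j=\bar\lambda\,(-\ii\ad X_0'-c)^jZ' .
$$
Thus $Z_j$ acts on $K$ as $\sigma_1^j\sigma_2f_-$, and on $K'$ as $\bar\lambda$ times the action of $(\sigma_1-c)^j\sigma_2f_-$. The conjugate statements hold for $\bar Z_j$.

Apply a product of these derivations to $y\in\cF$, and compute the result once from $y\in K$ and once from $y\in K'$. The two expressions are continuous in time, so they agree at every $t\in I$. For every $\psi\in\cO$ we have
$$
f_\mp(\psi\circ R_{-\tau})=e^{\mp\ii\tau}(f_\mp\psi)\circ R_{-\tau}.
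$$
So the factors $\bar\lambda$ and $\lambda$ in the second expression are exactly those produced by passing to $\hat\phi$ and $\hat x$, while the shift by $c$ is produced by passing to $\hat\mu$. This proves~\eqref{eq:match} when each $Y_i$ has the form $\sigma_1^j\sigma_2f_\pm$. Every product of elements of $\fl$ is a linear combination of such products.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to read off the ensemble from~\eqref{eq:match}. The next lemma plays the role of the main theorem of~\cite{Chen2}, for two observation functions that may differ.

\begin{lemma}\label{lem:ident}
Suppose that two ensembles $(\phi,x,\mu)$ and $(\hat\phi,\hat x,\hat\mu)$ satisfy~\eqref{eq:match}. Then there are $\kappa>0$ and a measurable sign $\epsilon_\sigma\in\{\pm1\}$ such that $\hat\mu=\mu/\kappa$ and, for $\mu$-almost every $\sigma$,
\begin{equation}\label{eq:ident}
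\hat x_\sigma=\epsilon_\sigma x_\sigma,\qquad\hat\phi(\epsilon_\sigma\,\cdot)=\kappa\phi .
\end{equation}
\end{lemma}

\begin{proof}
Extend both profiles measurably to $\Pi$. By Lemma~\ref{lem:approx},
$$
\int\phi(e^{Y(\sigma)}x_\sigma)\,d\mu=\int\hat\phi(e^{Y(\sigma)}\hat x_\sigma)\,d\hat\mu
$$
for every measurable $Y$. Take $Y$ constant on an arbitrary Borel set and zero elsewhere, and subtract the identity for $Y=0$. For almost every $\sigma$ we obtain
\begin{equation}\label{eq:pointwise}
\rho(\sigma)\bigl(\phi(Rx_\sigma)-\phi(x_\sigma)\bigr)=\hat\rho(\sigma)\bigl(\hat\phi(R\hat x_\sigma)-\hat\phi(\hat x_\sigma)\bigr).
\end{equation}
This holds first for a countable dense set of rotations $R$, and then for all $R\in{\rm SO}(3)$ by continuity. Since $\phi$ and $\hat\phi$ are nonconstant, $\rho(\sigma)$ and $\hat\rho(\sigma)$ vanish together.

Suppose that they are positive. By~\eqref{eq:pointwise}, the nonconstant function $R\mapsto\phi(Rx_\sigma)$ is invariant under right multiplication by the rotations about $x_\sigma$ and by those about $\hat x_\sigma$. Rotations about two distinct axes generate ${\rm SO}(3)$. Hence $\hat x_\sigma=\epsilon_\sigma x_\sigma$ for a sign $\epsilon_\sigma$. Now~\eqref{eq:pointwise} gives
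$$
\rho(\sigma)\,\phi^\circ=\hat\rho(\sigma)\,\hat\phi^\circ(\epsilon_\sigma\,\cdot).
$$
Comparing supremum norms, we find $\rho=\kappa\hat\rho$ with $\kappa:=\|\hat\phi^\circ\|_\infty/\|\phi^\circ\|_\infty$, and so $\hat\phi^\circ(\epsilon_\sigma\,\cdot)=\kappa\phi^\circ$. Finally, the case $n=0$ of~\eqref{eq:match} shows that the mean of $\hat\phi$ is $\kappa$ times the mean of $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I$ be an interval given by Prop.~\ref{prop:rigid}, and apply Lemma~\ref{lem:ident} at each $t\in I$. The constant $\kappa=\mu(\Pi)/\mu'(\Pi)$ depends neither on $t$ nor on $I$.

\emph{Item (2).} By~\eqref{eq:ident}, $\phi'\circ R_{-\theta-ct}$ equals $\kappa\phi$ or $\kappa\phi(-\,\cdot)$ for each $t\in I$. By continuity it does not depend on $t$. If $c\ne0$, it follows that $f_0\phi'=0$, so $\phi'$ and $\phi$ are zonal. Item~(2) now follows from Prop.~\ref{prop:rigid}(1), after undoing (S3) and (S4) and renaming the constants.

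\emph{Item (1).} Choose such intervals $I_n\subset(0,T/n)$ and times $t_n\in I_n$, and let $\tau_n$ be the corresponding angles. Pass to a subsequence along which (S4) is used either always or never, and along which $R_{\tau_n}$ converges to some $R_\tau$. If (S4) is used, apply it once and for all. Since $\hat\mu=\mu/\kappa$, the constant $c$ is the difference between the means of $\sigma_1$ under the normalized measures $\mu'$ and $\mu$. So it does not depend on $n$. For $\mu$-almost every $\sigma$ and every $n$,
\begin{equation}\label{eq:limit}
R_{\tau_n}x'_{(\sigma_1+c,\sigma_2)}(t_n)=\epsilon_{n,\sigma}\,x_\sigma(t_n),\qquad
\phi'(\epsilon_{n,\sigma}R_{-\tau_n}\,\cdot)=\kappa\phi .
\end{equation}
The first identity and continuity in time show that $\epsilon_{n,\sigma}$ converges to a sign $\epsilon_\sigma$.

Let $\hat E$ be obtained from $E'$ by (S3) with amplitude $1$ and angle $\tau$, followed by (S5) if $c\ne0$. The latter is allowed because $\phi'$ is then zonal. Letting $n\to\infty$ in~\eqref{eq:limit}, we see that $E$ and $\hat E$ satisfy~\eqref{eq:ident}. If $\epsilon_\sigma$ takes both values on sets of positive measure, then~\eqref{eq:ident} forces $\phi$ to be even. In every case, then, $\hat E$ is obtained from $E$ by (S1) and (S2). Hence $E\approx E'$.

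Conversely, suppose that $E\approx E'$. Take a jittered control $u$ whose rate is a scalar matrix. Each of (S1)--(S5) preserves the output and takes such a control to another one; for (S5) this follows from Lemma~\ref{lem:qv}. Composing the operations gives the required $u'$.

\emph{Item (3).} Suppose that the two original observation functions equal the same asymmetric $\phi$. For an interval $I$ as above, put $P_I:=P$ if (S4) was used, and let $P_I$ be the identity otherwise. Then~\eqref{eq:ident} reads $\phi(\epsilon_\sigma P_IR_{-\tau}\,\cdot)=\kappa\phi$. Comparing supremum norms gives $\kappa=1$, and asymmetry shows that $\epsilon_\sigma P_IR_{-\tau}$ is the identity. Its action on the $x_3$-axis gives $\epsilon_\sigma=1$, and its determinant then shows that (S4) was not used. So $R_\tau$ is the identity throughout $I$, and $c=0$.

Thus, after the initial rescaling by $r$, we have $\mu'=\mu$, and both $u'(t)=u(t)$ and $x'_\Sigma(t)=x_\Sigma(t)$ hold on a dense set of times. By continuity, $u'=u$ on $[0,T]$ and $x_\Sigma'(0)=x_\Sigma(0)$. Undoing the rescaling completes the proof.
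\end{proof}

\section{Conclusions}\label{sec:conclusion}

A Bloch ensemble with a compactly supported density and a nonconstant analytic observation function is determined, up to (S1)--(S5), by one exact output record under an unknown jittered control. Two facts drive the proof.
\begin{enumerate}
\item[(1)] Along a jittered run, the moments of a continuum are algebraically independent. Quadratic variation then makes the field shared by two runs large enough to compare their Lie brackets.
\item[(2)] The relations among these brackets are rigid. Dispersion in both $\sigma_1$ and $\sigma_2$ makes the seven elements~\eqref{eq:seven} independent. Relations~\eqref{eq:R1}--\eqref{eq:R3} then reduce a state-dependent change of control to a uniformly rotating frame.
\end{enumerate}
The theorem is a uniqueness statement. It uses the fine structure of $\dot y$, and we make no claim about stability under sampling or measurement noise. The proof also does not cover finite populations, or jitter confined to one control channel.

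\appendix

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

Let $\Sigma_*\subset\Pi$ be the union of the supports of the $\mu_j$, and let $Y\in\fl$. Each $v_j$ extends holomorphically in $x$ to a neighborhood of $S^2$ in $\mathbb C^3$, and $Y$ is bounded on the compact set $\Sigma_*$. So the functions $s\mapsto v_j(\sigma,e^{sY(\sigma)}z_\sigma^j)$ are holomorphic and uniformly bounded on a strip around $\R$ that does not depend on $\sigma$. It follows that $s\mapsto F(sY)$ is real-analytic on $\R$. Hence $F(Y)=0$.

Taking brackets of the generators shows that $\fl$ contains
$$
\sigma_1^j\sigma_2^{2l+1}f_1,\qquad\sigma_1^j\sigma_2^{2l+1}f_2,\qquad\sigma_1^j\sigma_2^{2l+2}f_0,\qquad j,l\ge0 .
$$
On $\Sigma_*$, the functions $\sigma_1$ and $\sigma_2^2$ separate points, and $\sigma_2$ is bounded away from zero. By the Stone--Weierstrass theorem, $\fl$ is uniformly dense in the continuous maps $\Sigma_*\to\g$. Every measurable $Y$ is therefore the almost everywhere limit on $\Sigma_*$ of a sequence in $\fl$. The $v_j$ are bounded on $\Sigma_*\times S^2$, so dominated convergence gives $F(Y)=0$. \qed

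\section{Proof of Lemma~\ref{lem:qv}}\label{app:qv}

Uniformly in $k$, we have $\Delta_kg=\sum_{i=1}^2g_i(t_k)\Delta_ku_i+O(2^{-N})$, and likewise for $h$. The sums $\sum_J|\Delta_ku|^2$ are bounded, so $\sum_J|\Delta_ku|=O(2^{N/2})$ by the Cauchy--Schwarz inequality. Hence
$$
\sum\nolimits_J\Delta_kg\,\Delta_kh=\sum_{i,j=1}^2\sum\nolimits_Jg_i(t_k)h_j(t_k)\,\Delta_ku_i\,\Delta_ku_j+O(2^{-N/2}).
$$
If $g_ih_j$ is replaced by a step function, then the inner sum converges to $Q_{ij}$ times the integral of that function, by Def.~\ref{def:jitter} and the continuity of $u$. Uniform approximation, together with the bound on $\sum_J|\Delta_ku|^2$, extends this to $g_ih_j$ itself.

If $g=0$, take $h=g$. Since $Q$ is positive definite, we get $g_1=g_2=0$, and then $g_0=0$. \qed

\section{Proof of Proposition~\ref{prop:negative}}\label{app:negative}

Let $p_i(t):=(X_iy)(t)$, for $i=0,1,2$, along the run $(E,u)$. These functions are ${\rm C}^1$, and $p_1(0)\ne0$. For $z$ near $x_\Sigma'(0)$ in the Banach space ${\rm L}^\infty(\mu';\R^3)$, define the smooth functionals
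$$
q_i(z):=\int(X_i\phi')\bigl(\sigma,z_\sigma/|z_\sigma|\bigr)\,d\mu',\qquad i=0,1,2 .
$$
By assumption, $q_1\ne0$ near $x'_\Sigma(0)$. Drive the second ensemble by the feedback
$$
u_1'=\frac{p_0(t)-q_0(z)+p_1(t)u_1(t)+\bigl(p_2(t)-q_2(z)\bigr)u_2(t)}{q_1(z)},\qquad u_2'=u_2(t),
$$
where $z$ is its current profile. The closed loop is a differential equation in ${\rm L}^\infty(\mu';\R^3)$ whose right side is continuous in $t$ and locally Lipschitz in $z$. It has a ${\rm C}^1$ solution on some interval $[0,T']$. This solution is the trajectory of~\eqref{eq:system} for the resulting control $u'$, so it stays on the sphere.

By construction, $\dot y'=q_0+q_1u_1'+q_2u_2'=\dot y$. Since $y'(0)=y(0)$, the outputs agree. The control has the form $Mu+\beta$ with ${\rm C}^1$ coefficients, and $\det M=p_1/q_1$ is nonzero if $T'$ is small. If $u$ is smooth, then the closed loop is smooth in $(t,z)$, so $u'$ is smooth. The last assertion follows from Lemma~\ref{lem:qv}. \qed

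\end{document}
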